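# A Short Proof of the Continuity Theorem for Blackwell Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell redundancy measures the information about a target that can be extracted from every one of $n$ sources. Kolchinsky proved that it is locally continuous when at least $n-1$ sources have full rank. That proof uses a cardinality bound and two perturbation theorems for linear inequalities. In the first part of this paper, we replace these ingredients by one explicit stochastic matrix, which turns feasible solutions for one distribution into feasible solutions for a nearby one. The proof is elementary and also gives a local modulus of continuity of order $\epsilon\log(1/\epsilon)$. In the second part, we give short proofs of the other theorems in the main text of Kolchinsky's paper, again without a cardinality bound.

## 1. Introduction

Different measurements of a system often reveal the same things about it. Two neurons may respond to the same feature of a stimulus, and two sensors may register the same fault. The partial information decomposition (PID) of Williams and Beer [2] seeks to quantify this overlap, which is called redundancy.

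Formally, there are source random variables $X_1,\dots,X_n$ and a target $Y$. Kolchinsky [1] defined *Blackwell redundancy* as the largest information about $Y$ in a channel that can be simulated from each source separately. Since distributions are rarely known exactly, it matters whether this quantity is stable under small errors. In general it is not [1, 4]. The continuity theorem of [1, Section 5.5] gives a rank condition under which it is.

In this paper, we give a simpler proof of that theorem. Ref. [1] does not label any one theorem as its main result. We treat the continuity theorem as the main one because it has by far the most demanding proof. That proof bounds the alphabet of an auxiliary variable using Dubins' theorem [5] and analyzes the rank of the resulting constraint system. It then obtains the two directions of continuity from theorems of Hoffman [6] and Daniel [7]. We use none of these three theorems, and we prove both directions at once.

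Sections 2 and 3 give notation and background. Part I (Section 4) presents the continuity theorem. Part II (Section 5) presents the five other theorems in the main text of [1]. Section 6 compares the old and new arguments, and Section 7 concludes. Proofs are in the appendices. The whole proof of the main theorem is Appendix A.

## 2. Notation and Preliminaries

All random variables have finitely many outcomes. The outcome sets $\mathcal Y,\mathcal X_1,\dots,\mathcal X_n$ are fixed, and $P$ ranges over the closed simplex of joint distributions on them. Zero probabilities are allowed.

We view a joint distribution $P_{YB}$ as a matrix with rows indexed by $\mathcal Y$, and write $I(P_{YB})=I(Y;B)$. We put
$$A_i:=P_{YX_i}.$$
The nonzero columns of $A_i$ are positive multiples of the distributions $P_{Y|X_i=x}$. Hence $\operatorname{rank}A_i$ equals $\operatorname{rank}P_{Y|X_i}$, the dimension of their span.

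A matrix is *stochastic* if its entries are nonnegative and each row sums to 1. We write $\mathbf 1$ for the all-ones column vector and $\|V\|$ for the sum of the absolute values of the entries of $V$. This norm is submultiplicative, and $\|VK\|\le\|V\|$ when $K$ is stochastic. Finally, $h$ is the binary entropy function and $D$ is the Kullback–Leibler divergence.

## 3. Background on the Blackwell PID

Let $\sqsubset$ be a relation between random variables, read as "is less informative than". Ref. [1] defines redundancy and union information by
$$I_\cap:=\sup\{I(Q;Y):Q\sqsubset X_i\ \text{for all } i\},\qquad I_\cup:=\inf\{I(Q;Y):X_i\sqsubset Q\ \text{for all } i\}.\tag{1}$$
The variable $Q$ may have any finite number of outcomes.

The *Blackwell order* [3] is the relation
$$B\prec_Y C\quad\text{iff}\quad P_{YB}=P_{YC}K\ \text{ for some stochastic }K.\tag{2}$$
Dividing each nonzero row by $P_Y(y)$ gives the usual formulation in terms of channels. With this relation, (1) defines Blackwell redundancy $I_\cap^\prec$ and Blackwell union information $I_\cup^\prec$. In particular,
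$$I_\cap^\prec(P)=\sup\{I(A_1K_1):\ K_1,\dots,K_n\text{ stochastic},\ A_1K_1=\dots=A_nK_n\}.\tag{3}$$

## 4. Part I: Continuity of Blackwell Redundancy

### 4.1. The Continuity Theorem

The continuity assertion below is Kolchinsky's theorem. The estimate (4) is a by-product of our proof, which is in Appendix A.

**Theorem 1.** *Suppose that, under $P_0$, at least $n-1$ of the conditional distributions $P_{Y|X_i}$ have rank $|\mathcal Y|$. Then $I_\cap^\prec$ is continuous on a neighborhood of $P_0$. More precisely, there is a constant $c$ such that all $P,P'$ sufficiently close to $P_0$ satisfy*
$$|I_\cap^\prec(P)-I_\cap^\prec(P')|\le\epsilon\log|\mathcal Y|+2h(\epsilon),\qquad\epsilon=c\,\|P-P'\|.\tag{4}$$

The idea is as follows. A feasible point of (3) for $P$ almost satisfies the equations for $P'$. A small linear correction makes the equations exact, but it may create negative entries. These are removed by mixing in a little noise, which does no harm because every source can simulate noise.

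Both steps act only on the inputs of the channels $K_i$. Together they form one matrix $S$, close to the identity, which works for every $Q$. We therefore need neither a bound on the number of outcomes of $Q$ nor the existence of an optimal $Q$.

### 4.2. Further Generalizations

For $n\ge2$, the equations in (3) have the coefficient matrix
$$T:=\begin{pmatrix}-A_1&A_2&&0\\ \vdots&&\ddots&\\ -A_1&0&&A_n\end{pmatrix}.\tag{5}$$
Appendix D of [1] also establishes continuity under a constant-rank condition, almost everywhere, and for binary targets. We recover these results in Appendix B.

**Corollary 2.**

1. *The conclusion of Theorem 1 holds whenever $\operatorname{rank}T$ is constant near $P_0$.*
2. *It holds for every $P_0$ outside a closed set of measure zero.*
3. *If $|\mathcal Y|=2$, then $I_\cap^\prec$ is continuous everywhere.*

### 4.3. Relation to Prior Work

The only earlier proof of the continuity theorem that we know is in [1, Appendices C and D]. The 2026 review by Liardi et al. [8] refers to [1] for the result. Rauh et al. [4] exhibit a discontinuity along distributions of fixed support. Kolchinsky [9] obtains a continuous quantity by relaxing the constraints in (3).

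Several of our ingredients are known. The channels $K_i$ are combined into one channel, defined on the disjoint union of the source alphabets, in [9]. That independent equations and a strictly feasible point make a linear system stable is a classical principle; see Robinson [10]. The continuity bound for mutual information in Lemma 6, and its proof by mixtures, are standard; see Renner and Wolf [11] and Alicki and Fannes [12]. Banerjee et al. [13, Theorem 35] prove a continuity estimate of this kind for a different PID measure.

Our contribution is the matrix $S$ in (7), together with the observation that its independence of $Q$ makes the rest of the original argument unnecessary.

## 5. Part II: Other Properties of Redundancy and Union Information

The results of this part are proved in Appendix C. They are not used in Part I.

### 5.1. Axiomatic Derivation

The next statement combines the two uniqueness theorems of [1, Section 4.2].

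**Theorem 3.** *Let $\sqsubset$ be any relation. Let $\Phi$ be a function of finite nonempty lists of sources with the following properties.*

1. Symmetry: *$\Phi$ does not depend on the order of the list.*
2. Self-redundancy: *$\Phi(X_1)=I(X_1;Y)$.*
3. Monotonicity: *$\Phi(X_1;\dots;X_n)\le\Phi(X_1;\dots;X_{n-1})$.*
4. Order equality: *equality holds in property 3 if $X_i\sqsubset X_n$ for some $i<n$.*
5. Existence: *$\Phi(X_1;\dots;X_n)=I(Q;Y)$ for some $Q$ with $Q\sqsubset X_i$ for all $i$.*

*Then $\Phi=I_\cap$. If the properties hold with $\le$ and $\sqsubset$ both reversed, then $\Phi=I_\cup$.*

### 5.2. The Multivariate Blackwell Property

The unique information of source $i$ is $U_i:=I(X_i;Y)-I_\cap^\prec$, and its excluded information is $E_i:=I_\cup^\prec-I(X_i;Y)$. Two theorems of [1, Sections 5.2 and 5.3] determine when these vanish.

**Theorem 4.** *$U_i=0$ if and only if $X_i\prec_YX_j$ for all $j\ne i$. Likewise, $E_i=0$ if and only if $X_j\prec_YX_i$ for all $j\ne i$.*

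The original proofs first show that the optima in (1) are attained. This takes the cardinality bound for redundancy, and an equivalence with another optimization problem for union information. We avoid both by bounding $U_i$ and $E_i$ from below by the error of simulating one source from another.

### 5.3. Behavior on the COPY Gate

The Gács–Körner common information $C(X_1\wedge X_2)$ is the largest entropy of a variable that is both a function of $X_1$ and a function of $X_2$ [14]. The last theorem is from [1, Section 5.6].

**Theorem 5.** *If $n=2$ and $Y=(X_1,X_2)$, then $I_\cap^\prec=C(X_1\wedge X_2)$.*

### 5.4. Relation to Prior Work

Our proofs of Theorems 3 and 5 condense those in [1], and we claim no new idea for them. The simulation error used for Theorem 4 is the weighted output deficiency of Banerjee et al. [13]. For two sources, our lower bound on $E_i$ corresponds to their Corollary 27.

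## 6. An Example and a Comparison to the Previous Proof

The COPY gate shows why Theorem 1 needs a hypothesis. Let $X_1,X_2$ be uniform bits that disagree with probability $t$, and let $Y=(X_1,X_2)\in\{0,1\}^2$. By Theorem 5, redundancy is 1 bit at $t=0$ and is 0 for $0<t<1$. Correspondingly, the rank of $T$ drops from 3 to 2 at $t=0$.

The table compares the two proofs of continuity.

| Step | Proof in [1] | This paper |
|---|---|---|
| Bounding the outcomes of $Q$ | Cardinality theorem, via Dubins | Not needed |
| Independence of the constraints | A separate rank lemma | Read off from (5) |
| Upper semicontinuity | Hoffman's theorem | The matrix $S$ |
| Lower semicontinuity | Daniel's theorem | Exchange $P$ and $P'$ |
| Continuity of mutual information | Quoted, for fixed alphabets | Lemma 6, for all alphabets of $Q$ |

## 7. Discussion and Future Work

We have shown that near a distribution satisfying the rank condition, a small perturbation can be compensated by one preprocessing channel close to the identity. The continuity theorem follows directly.

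The constant in (4) is local, and our bound on it deteriorates as $T$ approaches a matrix of lower rank. The argument also relies on the constraints being linear. It does not directly apply to the redundancies based on the "less noisy" and "more capable" orders, whose continuity was raised as a question in [15].

## Appendix A. Proof of the Continuity Theorem

We first prove the standard bound on mutual information that we need.

**Lemma 6.** *Let $V,V'$ be distributions on $\mathcal Y\times\mathcal Q$, where $\mathcal Q$ is any finite set. If $\|V-V'\|\le\epsilon\le1/2$, then $|I(V)-I(V')|\le\epsilon\log|\mathcal Y|+2h(\epsilon)$.*

*Proof.* The entrywise minimum of $V$ and $V'$ has mass at least $1-\epsilon$. Normalizing it gives a distribution $W$ such that
$$V=(1-\epsilon)W+\epsilon Z,\qquad V'=(1-\epsilon)W+\epsilon Z'$$
for some distributions $Z,Z'$. Draw $(Y,Q)$ from $V$, using a coin $F$ to select the component. By the chain rule,
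$$I(V)-(1-\epsilon)I(W)-\epsilon I(Z)=I(Y;Q)-I(Y;Q|F)=I(Y;F)-I(Y;F|Q).$$
The right side has absolute value at most $H(F)=h(\epsilon)$. The same holds for $V'$ and $Z'$. Subtract, and use $|I(Z)-I(Z')|\le\log|\mathcal Y|$. ∎

*Proof of Theorem 1.* If $n=1$, then $I_\cap^\prec=I(A_1)$ by data processing, and Lemma 6 applies. So let $n\ge2$, and number the sources so that $A_2,\dots,A_n$ have rank $|\mathcal Y|$ at $P_0$.

Stack $K_1,\dots,K_n$ vertically into one stochastic matrix $K$ with $m=\sum_i|\mathcal X_i|$ rows. With $T$ as in (5) and $M:=(A_1\ 0\ \cdots\ 0)$, Equation (3) becomes
$$I_\cap^\prec(P)=\sup\{I(MK):\ K\text{ stochastic},\ TK=0\}.\tag{6}$$
Both $T$ and $M$ are linear in $P$. Also $T\mathbf 1=0$, because $A_i\mathbf 1=P_Y$ for every $i$.

At $P_0$, the rows of $T$ are linearly independent, since those of its submatrix $\operatorname{diag}(A_2,\dots,A_n)$ are. Hence the right inverse $G:=T^\top(TT^\top)^{-1}$ exists and is bounded on a neighborhood of $P_0$.

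Take $P,P'$ in this neighborhood, and mark the matrices belonging to $P'$ with primes. Define
$$\Delta:=G'(T-T'),\qquad\delta:=\|\Delta\|,\qquad S:=\frac{\mathrm{Id}+\Delta+\delta\,\mathbf 1\mathbf 1^\top}{1+m\delta}.\tag{7}$$
The $m\times m$ matrix $S$ is stochastic, because every entry of $\Delta$ is at least $-\delta$ and $\Delta\mathbf 1=0$. Since $T'\Delta=T-T'$ and $T'\mathbf 1=0$,
$$T'S=\frac{T}{1+m\delta}.$$
Thus, if $K$ is feasible in (6) for $P$, then $SK$ is feasible for $P'$.

Because $G'$ is bounded, $\delta=O(\|P-P'\|)$, and (7) gives $\|S-\mathrm{Id}\|\le(1+2m^2)\delta$. Using $\|M'\|=1$, we obtain
$$\|M'SK-MK\|\le\|M'S-M\|\le\|S-\mathrm{Id}\|+\|M'-M\|\le c\,\|P-P'\|=:\epsilon,$$
where $c$ does not depend on $P$, $P'$ or $K$. Shrink the neighborhood so that $\epsilon\le1/2$ throughout. Lemma 6 then gives
$$I_\cap^\prec(P')\ge I(M'SK)\ge I(MK)-\epsilon\log|\mathcal Y|-2h(\epsilon).$$
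Taking the supremum over $K$, and then exchanging $P$ and $P'$, proves (4). ∎

## Appendix B. Extensions of the Continuity Theorem

*Proof of Corollary 2.* Theorem 1 covers every distribution when $n=1$, so let $n\ge2$.

1. Choose rows of $T$ that form a basis of its row space at $P_0$. Near $P_0$ they remain independent. They also still span the row space, because the rank is constant. Deleting the other rows therefore leaves (6) unchanged. The reduced matrix is linear in $P$, annihilates $\mathbf 1$, and has independent rows. These are the only properties of $T$ used after (6).

2. Let $r$ be the largest rank of $T$ on the simplex. Some $r\times r$ minor of $T$ is a polynomial that does not vanish identically on the simplex. Its zero set there is closed and has measure zero. Outside this set the rank is $r$, so part 1 applies.

3. We argue as in [1]. If every $A_i$ has rank 2 at $P$, Theorem 1 applies. Otherwise some $A_i$ has rank 1, so $I(A_i)=0$ and $I_\cap^\prec(P)=0$. By data processing, $0\le I_\cap^\prec(P')\le I(A_i')$, and the right side tends to 0 as $P'\to P$. ∎

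## Appendix C. Miscellaneous Derivations

*Proof of Theorem 3.* Suppose that $Q\sqsubset X_i$ for all $i$. Using in turn property 2, property 4 ($n$ times), property 1 and property 3,
$$I(Q;Y)=\Phi(Q)=\Phi(Q;X_1;\dots;X_n)=\Phi(X_1;\dots;X_n;Q)\le\Phi(X_1;\dots;X_n).$$
By property 5, some such $Q$ gives equality. Hence $\Phi$ is the supremum in (1). Reversing $\le$ and $\sqsubset$ proves the statement about $I_\cup$. ∎

*Proof of Theorem 4.* In both "if" directions, $Q=X_i$ is feasible in (1), and it is optimal by data processing.

For the converses, put $d_{ij}:=\min_KD(A_i\|A_jK)$, where $K$ ranges over stochastic $|\mathcal X_j|\times|\mathcal X_i|$ matrices. The minimum exists because this set is compact and $D$ is lower semicontinuous. So $d_{ij}=0$ implies $X_i\prec_YX_j$, and it suffices to show that
$$d_{ij}\le U_i,\qquad d_{ji}\le E_i.\tag{8}$$

We use a standard recovery inequality. Given $V=P_{YC}$ and a stochastic $K$, obtain $B$ by passing $C$ through $K$. Let $L=P_{C|B}$, with arbitrary stochastic rows at outcomes of probability zero. Then
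$$I(V)-I(VK)=I(Y;C|B)=D(P_{YBC}\|P_{YB}P_{C|B})\ge D(V\|VKL),\tag{9}$$
where the last step sums out $B$.

If $Q$ is feasible for redundancy, write $P_{YQ}=A_iK_i=A_jK_j$. Apply (9) with $V=A_i$ and $K=K_i$:
$$I(X_i;Y)-I(Q;Y)\ge D(A_i\|A_jK_jL)\ge d_{ij}.$$

If $Q$ is feasible for union information, put $V=P_{YQ}$ and write $A_i=VK_i$, $A_j=VK_j$. Apply (9) with $K=K_i$, and then data processing through $K_j$:
$$I(Q;Y)-I(X_i;Y)\ge D(V\|A_iL)\ge D(A_j\|A_iLK_j)\ge d_{ji}.$$
Taking infima over $Q$ gives (8). ∎

*Proof of Theorem 5.* Form a bipartite graph on the disjoint union of $\mathcal X_1$ and $\mathcal X_2$, joining $x_1$ to $x_2$ when $P(x_1,x_2)>0$. Let $\Gamma$ be the connected component that contains $X_1$ and $X_2$.

For $Y=(X_1,X_2)$, the equation $TK=0$ says exactly that adjacent vertices index equal rows of $K$. The feasible $Q$ are therefore those with $Q\prec_Y\Gamma$. By data processing, $I_\cap^\prec=I(\Gamma;Y)=H(\Gamma)$.

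The variable $\Gamma$ is a function of each source. Any other common function takes equal values at adjacent vertices, so it is a function of $\Gamma$. Hence $H(\Gamma)=C(X_1\wedge X_2)$. ∎
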